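\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{Hyperbolic Wasserstein Mechanism and the Minimum Error of R\'{e}nyi Pufferfish Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes, instance by instance, the smallest error at which any mechanism can attain $(\alpha,\epsilon)$-R\'{e}nyi pufferfish privacy. To each pair of priors we attach a transport scale, defined through a convex program with a hyperbolic ground cost. If $b^*(\epsilon)$ is the largest scale among $m$ protected pairs, the minimum root mean squared error lies between $\frac{\eta}{2}b^*(\epsilon+\eta)$ and $\sqrt{2m}\,b^*(\epsilon)$ for every $\eta>0$. The priors are arbitrary. The lower bound holds even for mechanisms that see the secret, while the upper bound is met by one that sees only the data. At $\alpha=\infty$, no rule that calibrates the pairs one at a time has a gap of smaller order. We then determine which order of the ordinary Wasserstein distance can calibrate R\'{e}nyi order $\alpha$. The distance $W_p$ bounds the error if and only if $p\geq 2(\alpha-1)$, whereas additive noise in $\Real^d$, however designed, needs $p\geq(d+2)(\alpha-1)$. For every finite $p$, we find the worst-case error as a function of $m$, up to constants. No $\delta$-approximation is used.
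\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ifferential} privacy limits what a released statistic reveals about one record, and its basic design rule is to scale the noise to the sensitivity of the query \cite{Dwork}. Pufferfish privacy \cite{Kifer} carries this guarantee over to data that are only statistically tied to the secret. Each secret then induces a prior distribution of the data, and the released distributions must be hard to tell apart. Song et al.\ (2017) showed that the $W_\infty$ distance between the priors can take the place of sensitivity \cite{Song}. Ding (2022) reduced its computation to the Kantorovich transport plan \cite{Ding22}.

Because $W_\infty$ is governed by the rarest outcomes, much of the later work aims at lowering the noise. Pierquin et al.\ (2024) introduced R\'{e}nyi pufferfish privacy \cite{RPP}, following \cite{Mironov}, and calibrated additive noise to a transport cost that depends on the noise. Their Cauchy mechanism in $\Real^d$ uses an ordinary $W_p$ distance, with $p>3d(\alpha-1)$ when the noise has finite variance \cite[Corollary~4.1]{RPP}. Ding, Yang and Zhang (2026) argued that R\'{e}nyi order $\alpha$ should be matched by a Wasserstein metric of the same order. They obtained such calibrations for Laplace and Gaussian noise, with ground costs that grow at least exponentially \cite{DYZ}. Further noise reductions appear in \cite{YangA,YangB}.

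These results are sufficient conditions for additive noise, and they leave two questions open. How much error does a given instance really require? Which order of the ordinary Wasserstein distance controls that error? We answer both questions as follows.

\subsubsection{The Minimum Error of Every Instance}
We define a transport scale $b^*(\epsilon)$, computed pair by pair. We prove that the minimum error $\sigma^*(\epsilon)$ over all mechanisms satisfies
\[
\frac{\eta}{2}\,b^*(\epsilon+\eta)\leq\sigma^*(\epsilon)\leq\sqrt{2m}\,b^*(\epsilon)
\]
for every instance with $m$ pairs and every $\eta>0$ (Theorem~\ref{thm:main}). Thus one transport condition is both necessary and sufficient, up to a gap of order $\sqrt m/\eta$. At $\alpha=\infty$, every pairwise calibration rule has a gap of at least this order. We are not aware of an earlier characterization that covers all instances and all mechanisms.

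\subsubsection{The Exact Wasserstein Order}
The order that matches R\'{e}nyi order $\alpha$ is $2(\alpha-1)$. For $\alpha\geq2$, the rule $b=W_\infty/\epsilon$ of \cite{Song} becomes $b=W_{2(\alpha-1)}/\epsilon$ for our mechanism, and no smaller order gives any bound on the error. For all larger finite orders we determine how the worst-case error grows with $m$ (Theorem~\ref{thm:order}).

\subsubsection{The Limits of Additive Noise}
Additive noise needs order at least $(d+2)(\alpha-1)$, even when its distribution is tailored to the priors (Theorem~\ref{thm:add}). It can therefore be worse than the best mechanism by an unbounded factor, already for scalar data and one secret pair.

Our transport scale is related to the shifted R\'{e}nyi divergences of \cite{Feldman,AC}, the regularized R\'{e}nyi divergences of \cite{Birrell}, and entropy--transport problems \cite{LMS}. Non-additive mechanisms have been obtained by convex programming in \cite{Calmon}, and from couplings in \cite{KM}, where the mechanism uses knowledge of the input distribution. The error estimate \eqref{eq:ball} is Ball's Markov type inequality for Hilbert space \cite{Ball}. The main new step is the choice of the random walk to which that inequality is applied.

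\subsection{Organization}
Section~\ref{sec:pre} sets up the problem and defines the transport scale. Section~\ref{sec:main} presents the mechanism, the converse and the results on the Wasserstein order. Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\subsection{Notation}
Data take values in $\Real^d$ with Euclidean norm $|\cdot|$, and all measures are Borel. We write $R\leq Q$ if $R(A)\leq Q(A)$ for every Borel set $A$. For a Markov kernel $K$, let $PK=\int K(x,\cdot)\dif P(x)$. For a random variable $V\geq0$, let $M_t(V)=(\E V^t)^{1/t}$ be its power mean. In particular, $M_0$ is the geometric mean and $M_{-\infty}$ is the essential infimum.

Let $P$ be a probability measure and $R$ a nonzero finite measure. Write $\dif R/\dif P$ for the density of the part of $R$ that is absolutely continuous with respect to $P$. The R\'{e}nyi divergence of order $\alpha\in(0,\infty]$ is
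\begin{equation}\label{eq:renyi}
D_\alpha(P\|R)=-\log M_{1-\alpha}\Big(\frac{\dif R}{\dif P}(X)\Big),\quad X\sim P.
\end{equation}
It is nondecreasing in $\alpha$, and nonincreasing and convex in $R$. It obeys the data processing inequality $D_\alpha(PK\|RK)\leq D_\alpha(P\|R)$. This is proved for probability measures in \cite{vEH}, and extends to all $R$ because $D_\alpha(P\|cR)=D_\alpha(P\|R)-\log c$.

\section{Preliminary}\label{sec:pre}

\subsection{System Setting and R\'{e}nyi Pufferfish Privacy}

The data $X$ depend on a secret $S$. Under a prior belief $\rho$, their law given $S=s$ is $P_{X|s,\rho}$. The curator specifies a set $\mathbb S$ of ordered secret pairs. We list the pairs $(P_{X|s_i,\rho},P_{X|s_j,\rho})$, over all $\rho$ and all $(s_i,s_j)\in\mathbb S$, as
\[
(P_1,Q_1),\dots,(P_m,Q_m),
\]
and call this list an \emph{instance}. Every finite list of pairs arises in this way. A pair protected in both directions is counted twice.

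A \emph{mechanism} is a Markov kernel $K$ on $\Real^d$, which releases $Y\sim K(X,\cdot)$. It may be designed for the instance, but it observes neither $S$ nor $\rho$. It attains $(\alpha,\epsilon)$-\emph{R\'{e}nyi pufferfish privacy} (RPP) \cite{RPP} if
\begin{equation}\label{eq:rpp}
D_\alpha(P_kK\|Q_kK)\leq\epsilon,\quad k=1,\dots,m.
\end{equation}
The case $\alpha=\infty$ is $\epsilon$-pufferfish privacy.

\subsection{Error of a Mechanism}

We measure error on the worst input:
\[
\err(K)=\sup_x\Big(\int|y-x|^2K(x,\dif y)\Big)^{1/2}.
\]
For additive noise $Y=X+N$, with $N$ independent of $X$, $\err(K)^2$ is the noise power $\E|N|^2$ that is minimized in \cite{DYZ}. For a given $\alpha$, the \emph{minimum error} of the instance is
\[
\sigma^*(\epsilon)=\inf\{\err(K):K\text{ satisfies \eqref{eq:rpp}}\},
\]
with $\inf\emptyset=\infty$.

\subsection{Wasserstein Metric and Transport Scale}

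Throughout, $W_p$ is the ordinary Wasserstein distance of order $p\in[1,\infty]$. It is the minimum of the $L^p(\pi)$ norm of $|x-x'|$ over all couplings $\pi$ of the two distributions.

For $b>0$, define the \emph{hyperbolic ground cost}
\[
w_b(x,x')=\omega\Big(\frac{|x-x'|^2}{b^2}\Big),\quad
\omega(t)=1+\frac t2+\sqrt{t+\frac{t^2}{4}}.
\]
The function $\omega$ is increasing. It is concave because its last term is the geometric mean of $t$ and $1+t/4$. Since $\omega(t)+1/\omega(t)=2+t$,
\begin{equation}\label{eq:w}
\frac{(w_b-1)^2}{w_b}=\frac{|x-x'|^2}{b^2}.
\end{equation}
Equivalently, $\log w_b=2\arcsinh(|x-x'|/2b)$, which is the distance between $(x,b)$ and $(x',b)$ in the hyperbolic upper half-space. In particular,
\begin{equation}\label{eq:tri}
w_b(x,x')\leq w_b(x,y)\,w_b(y,x').
\end{equation}
We also have $w_b\leq e^{|x-x'|/b}$, with agreement to first order at short range. At long range, $w_b$ grows only quadratically.

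A \emph{plan from $Q$} is a probability measure $\gamma$ on pairs $(x,x')$ whose $x'$-marginal is $Q$. Its $x$-marginal is free. Suppose that only a fraction $1/w_b(x,x')$ of the mass sent from $x'$ to $x$ arrives. The delivered measure is
\[
R_{\gamma,b}(A)=\int\frac{\mathbf 1_A(x)}{w_b(x,x')}\dif\gamma(x,x').
\]
The \emph{transport scale} $b_\epsilon(P\|Q)$ is the infimum of those $b>0$ for which some plan $\gamma$ from $Q$ satisfies
\begin{equation}\label{eq:cond}
D_\alpha(P\|R_{\gamma,b})\leq\epsilon.
\end{equation}
Condition \eqref{eq:cond} is convex in $\gamma$ and is preserved when $b$ increases. For an instance, put
\[
b^*(\epsilon)=\max_k b_\epsilon(P_k\|Q_k).
\]

\section{Hyperbolic Wasserstein Mechanism}\label{sec:main}

We first show that \eqref{eq:cond} is sufficient for privacy at an error proportional to $b$. We then show that it is also necessary, and finally turn to calibration by $W_p$.

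\subsection{Sufficient Condition}

\begin{theorem}\label{thm:ach}
Let $b>0$, let $\gamma_k$ be a plan from $Q_k$, and put $R_k=R_{\gamma_k,b}$ for $k=1,\dots,m$. There is a mechanism $K$ with $\err(K)^2\leq2mb^2$ and
\begin{equation}\label{eq:dom}
R_kK\leq Q_kK,\quad k=1,\dots,m.
\end{equation}
Consequently, $D_\alpha(P_kK\|Q_kK)\leq D_\alpha(P_k\|R_k)$ for all $k$ and all $\alpha\in(0,\infty]$.
\end{theorem}

\begin{IEEEproof}
The last assertion follows from \eqref{eq:dom} and data processing:
\[
D_\alpha(P_kK\|Q_kK)\leq D_\alpha(P_kK\|R_kK)\leq D_\alpha(P_k\|R_k).
\]
Here we construct $K$ when all plans are supported on $\X^2$ for a finite set $\X$. The output will also lie in $\X$. Appendix~\ref{app:limit} passes to general plans. We write $w=w_b(x,x')$ and treat measures on $\X$ as vectors.

\emph{Step 1: Stopped random walks.}
Fix a probability vector $\mu>0$ on $\X$, and let $D=\mathrm{diag}(\mu)$. Given conductances $c(x,x')\geq0$ on ordered pairs $x\neq x'$, let $L$ be the symmetric matrix with
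\[
f^\top Lg=\sum_{x\neq x'}c(x,x')\big(f(x)-f(x')\big)\big(g(x)-g(x')\big).
\]
Then $L$ is positive semidefinite, $L\mathbf 1=0$, and $(Lz)(x)\leq0$ at every minimizer $x$ of a vector $z$. This gives a minimum principle:
\begin{equation}\label{eq:min}
\big((D+L)z\big)(x)\geq0\text{ at a minimizer }x\ \Longrightarrow\ z\geq0.
\end{equation}
Hence $(D+L)^{-1}$ has nonnegative entries, and $K=(D+L)^{-1}D$ is a stochastic matrix. It describes a reversible random walk stopped at an exponential time. For every signed measure $\nu$,
\begin{equation}\label{eq:push}
\nu K=Dz,\quad\text{where }(D+L)z=\nu.
\end{equation}
The matrix $DK$ is symmetric with row sums $\mu$, and
\[
D-DK=L-L(D+L)^{-1}L\preceq L.
\]
For any $f$, the sum $\sum_{x,y}\mu(x)K(x,y)(f(x)-f(y))^2$ equals $2f^\top(D-DK)f$, so it is at most $2f^\top Lf$. Summing over the coordinate functions gives
\begin{equation}\label{eq:ball}
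\sum_{x,y}\mu(x)K(x,y)|x-y|^2\leq2\sum_{x\neq x'}c(x,x')|x-x'|^2.
\end{equation}

\emph{Step 2: Choice of the conductances.}
Let $\nu_k=Q_k-R_k$. Since $w=1$ on the diagonal, every function $f$ satisfies
\begin{equation}\label{eq:nu}
f^\top\nu_k=\sum_{x\neq x'}\gamma_k(x,x')\Big(f(x')-\frac{f(x)}{w}\Big).
\end{equation}
By \eqref{eq:push}, we need $z_k=(D+L)^{-1}\nu_k$ to be nonnegative for each $k$. We therefore make the conductances large where $z_k$ is small.

Choose $\tau>0$ smaller than each positive number of the form $\gamma_k(x,x')\frac{w-1}{w(w+1)}$. Given $z_1,\dots,z_m\in\Real^{\X}$, put $\bar z_k=\max\{z_k,\tau\}$ and
\[
c_k(x,x')=\frac{\gamma_k(x,x')}{(w^2-1)\,\bar z_k(x)},\qquad c=\sum_{k=1}^mc_k.
\]
With $L$ built from this $c$, the map $(z_k)_k\mapsto((D+L)^{-1}\nu_k)_k$ is continuous. Its range is bounded, because $\|(D+L)^{-1}\|\leq1/\min_x\mu(x)$. By Brouwer's theorem it has a fixed point, which we use from now on. Thus $(D+L)z_k=\nu_k$ for all $k$.

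\emph{Step 3: The key estimate.}
Fix $k$ and take the inner product of $(D+L)z_k=\nu_k$ with $1/\bar z_k$. As $z_k\leq\bar z_k$,
\[
1\geq\sum_x\mu(x)\frac{z_k(x)}{\bar z_k(x)}
=(1/\bar z_k)^\top\nu_k-(1/\bar z_k)^\top Lz_k.
\]
Write $t=\bar z_k(x)/\bar z_k(x')$. Truncation at $\tau$ is monotone and $1$-Lipschitz, so
\[
-\big(z_k(x)-z_k(x')\big)\Big(\frac1{\bar z_k(x)}-\frac1{\bar z_k(x')}\Big)
\geq t+\frac1t-2\geq0.
\]
Using $c\geq c_k$ and \eqref{eq:nu}, we obtain
\[
1\geq\sum_{x\neq x'}\frac{\gamma_k(x,x')}{\bar z_k(x)}
\Big[t-\frac1w+\frac{t+1/t-2}{w^2-1}\Big].
\]
Since $w^2t+1/t\geq2w$, the bracket equals
\[
\frac{w^2t+1/t-2}{w^2-1}-\frac1w\geq\frac2{w+1}-\frac1w=\frac{w-1}{w(w+1)}.
\]
Together with \eqref{eq:w}, this yields
\begin{align}
1&\geq\sum_{x\neq x'}\frac{\gamma_k(x,x')}{\bar z_k(x)}\cdot\frac{w-1}{w(w+1)}\label{eq:key1}\\
&=\frac1{b^2}\sum_{x\neq x'}c_k(x,x')|x-x'|^2.\label{eq:key2}
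\end{align}

\emph{Step 4: Privacy.}
Let $x$ minimize $z_k$. If $\gamma_k(x,x')>0$ for some $x'\neq x$, then \eqref{eq:key1} and the choice of $\tau$ give $\bar z_k(x)>\tau$, so $z_k(x)>0$. Otherwise $R_k(x)=\gamma_k(x,x)\leq Q_k(x)$, so $\nu_k(x)\geq0$ and \eqref{eq:min} applies. In both cases $z_k\geq0$. By \eqref{eq:push}, this is \eqref{eq:dom}.

\emph{Step 5: Error.}
By \eqref{eq:ball} and \eqref{eq:key2},
\[
F(\mu,K):=\sum_{x,y}\mu(x)K(x,y)|x-y|^2\leq2mb^2.
\]
The set $\mathcal K$ of stochastic matrices satisfying \eqref{eq:dom} is compact and convex, and does not depend on $\mu$. We have shown that $\min_{K\in\mathcal K}F(\mu,K)\leq2mb^2$ for all $\mu>0$. By continuity this holds for all probability vectors $\mu$. Since $F$ is bilinear, the minimax theorem gives one $K\in\mathcal K$ with $F(\mu,K)\leq2mb^2$ for all $\mu$. Taking $\mu$ to be a point mass gives $\err(K)^2\leq2mb^2$, where inputs outside $\X$ are left unchanged.
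\end{IEEEproof}

\subsubsection{Computation and Comparison}

On a finite alphabet, the fixed point is needed only in the proof. To calibrate, one bisects on $b$ and checks the convex condition \eqref{eq:cond} for each pair. Given the plans, \eqref{eq:dom} and the error bound are linear in $K$. The mechanism is therefore found by a linear program with $|\X|^2$ variables, whose feasibility is guaranteed by Theorem~\ref{thm:ach}.

One may also take $\gamma_k$ to be any coupling $\pi_k$ of $P_k$ and $Q_k$, such as the Kantorovich plan. Then $\dif R_k/\dif P_k=\E_{\pi_k}[1/w_b\mid x]$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
D_\alpha(P_k\|R_k)\leq\log\|w_b\|_{L^{\alpha-1}(\pi_k)},\quad\alpha\in(1,\infty].
\end{equation}
For $1<\alpha<\infty$, RPP thus holds as soon as
\begin{equation}\label{eq:coupling}
\int w_b(x,x')^{\alpha-1}\dif\pi_k(x,x')\leq e^{(\alpha-1)\epsilon}\quad\text{for all }k.
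\end{equation}
The Laplace condition of \cite[Theorem~1]{DYZ} has the same form, with the larger integrand $e^{\alpha|x-x'|/b}$. Condition \eqref{eq:coupling} replaces this exponential moment by a moment of order $2(\alpha-1)$. The price is the bound $2mb^2$ in place of the scalar Laplace variance $2b^2$. Theorem~\ref{thm:order} shows that a factor of order $m$ cannot be avoided.

\subsubsection{Closed-form Solution}

\begin{corollary}\label{cor:closed}
Let $\alpha\in(0,\infty]$, $\epsilon>0$ and $p=\max\{2,2(\alpha-1)\}$. Then $(\alpha,\epsilon)$-RPP is attained with $\err(K)^2\leq2mb^2$, where
\[
b=\frac1\epsilon\max_kW_p(P_k,Q_k),
\]
provided that this number is finite. Moreover, $b^*(\epsilon)\leq b$.
\end{corollary}

\begin{IEEEproof}
The case $b=0$ is trivial, and by monotonicity in $\alpha$ we may assume $\alpha\geq2$. Let $\pi_k$ be optimal for $W_p$, and put $U=|x-x'|/2b$. Then $\sqrt{w_b}=U+\sqrt{1+U^2}$ and $\|U\|_p\leq\epsilon/2$. Minkowski's inequality in $L^p(\pi_k)$ and $L^{p/2}(\pi_k)$ gives
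\[
\|\sqrt{w_b}\|_p\leq\|U\|_p+\sqrt{1+\|U\|_p^2}\leq e^{\|U\|_p}\leq e^{\epsilon/2}.
\]
Hence $\|w_b\|_{\alpha-1}\leq e^\epsilon$. Now apply \eqref{eq:jensen} and Theorem~\ref{thm:ach}.
\end{IEEEproof}

At $\alpha=\infty$ this is the scale $W_\infty/\epsilon$ of \cite{Song}. At $\alpha=2$ it is a $W_2$ mechanism for arbitrary priors.

\subsection{Necessary Condition}

The next theorem extracts a plan from any private mechanism. It allows different kernels under the two secrets. It therefore also covers mechanisms that read the secret, the prior belief or the whole underlying database.

\begin{theorem}\label{thm:conv}
Let $\alpha\in[\frac12,\infty]$, and let $K$ and $K'$ be kernels with error at most $\sigma$. For all $P$, $Q$ and $b>0$, there is a plan $\gamma$ from $Q$ such that
\[
D_\alpha(P\|R_{\gamma,b})\leq D_\alpha(PK\|QK')+\frac{2\sigma}b.
\]
\end{theorem}

\begin{IEEEproof}
Put $\Omega=\omega(\sigma^2/b^2)\leq e^{\sigma/b}$. By concavity of $\omega$, for all $x$ and $x'$,
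\begin{gather*}
\int w_b(x,y)K(x,\dif y)\leq\Omega,\\
Z(x'):=\int w_b(x',y)K'(x',\dif y)\leq\Omega.
\end{gather*}
Let $X\sim P$ and $Y\sim K(X,\cdot)$, and let $G(y,\cdot)$ be a conditional law of $X$ given $Y=y$. Define $\gamma$ as the law of $(x,x')$ in the following experiment. Draw $x'$ from $Q$, then $y$ from the tilted law $w_b(x',y)K'(x',\dif y)/Z(x')$, and then $x$ from $G(y,\cdot)$.

By \eqref{eq:tri}, $w_b(x',y)/w_b(x,x')\geq1/w_b(x,y)$. With $r=\dif(QK')/\dif(PK)$, it follows that
\begin{align*}
R_{\gamma,b}(A)&\geq\frac1\Omega\iint\frac{\mathbf 1_A(x)}{w_b(x,y)}\,G(y,\dif x)\,(QK')(\dif y)\\
&\geq\frac1\Omega\,\E\Big[\mathbf 1_A(X)\frac{r(Y)}{w_b(X,Y)}\Big].
\end{align*}
By the Cauchy--Schwarz inequality and $\E[w_b(X,Y)\mid X]\leq\Omega$,
\begin{align*}
\frac{\dif R_{\gamma,b}}{\dif P}(X)
&\geq\frac1\Omega\,\E\Big[\frac{r(Y)}{w_b(X,Y)}\,\Big|\,X\Big]\\
&\geq\frac1{\Omega^2}\,\E\big[\sqrt{r(Y)}\,\big|\,X\big]^2.
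\end{align*}
Let $t=2(1-\alpha)\leq1$. By Jensen's inequality, conditional expectation does not decrease a power mean of order $t$. Therefore
\begin{align*}
M_{1-\alpha}\Big(\frac{\dif R_{\gamma,b}}{\dif P}(X)\Big)
&\geq\Omega^{-2}M_t\big(\sqrt{r(Y)}\big)^2\\
&=\Omega^{-2}M_{1-\alpha}\big(r(Y)\big).
\end{align*}
Take logarithms and use \eqref{eq:renyi}.
\end{IEEEproof}

\subsubsection{The Minimum Error}

\begin{theorem}\label{thm:main}
Let $\alpha\in[\frac12,\infty]$, $\epsilon\geq0$ and $\eta>0$. Every instance with $m$ pairs satisfies
\[
\frac\eta2\,b^*(\epsilon+\eta)\leq\sigma^*(\epsilon)\leq\sqrt{2m}\,b^*(\epsilon).
\]
\end{theorem}

\begin{IEEEproof}
If $b>b^*(\epsilon)$, each pair has a plan satisfying \eqref{eq:cond}, and Theorem~\ref{thm:ach} gives $\sigma^*(\epsilon)\leq\sqrt{2m}\,b$. If $\sigma>\sigma^*(\epsilon)$, Theorem~\ref{thm:conv} with $b=2\sigma/\eta$ gives $b^*(\epsilon+\eta)\leq2\sigma/\eta$.
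\end{IEEEproof}

\begin{remark}
Suppose that each pair, taken alone, can be protected at budget $\epsilon$ with error $\sigma$, possibly by a mechanism that sees the secret. Theorems~\ref{thm:ach} and~\ref{thm:conv} then give one mechanism that sees only $X$ and protects all $m$ pairs at budget $\epsilon+\eta$, with error at most $\sqrt{8m}\,\sigma/\eta$.
\end{remark}

\subsubsection{Optimality among Pairwise Calibration Rules}

The calibration rules of \cite{Song,Ding22,RPP,DYZ} compute one number for each pair and then take the maximum. The gap in Theorem~\ref{thm:main} is inherent in this format.

\begin{proposition}\label{prop:gap}
Let $\alpha=\infty$, $\theta>0$ and $m=2n$. There is an instance with $m$ pairs in $\Real^n$ such that each pair alone can be protected at budget $0$ with error $1/4$, while
\[
\sigma^*(\theta)\geq\frac{\sqrt n}{6\sinh(2\theta)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gap}. Now let $\alpha=\infty$ and $0\leq\epsilon\leq\eta\leq1$. Suppose that a rule $h(P,Q)$ satisfies
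\[
\frac1A\,\sigma^*(\epsilon+\eta)\leq\max_kh(P_k,Q_k)\leq B\,\sigma^*(\epsilon)
\]
on all instances with at most $m=2n$ pairs. Take the instance of Proposition~\ref{prop:gap} with $\theta=\epsilon+\eta$. The right inequality, applied to each pair alone, gives $h(P_k,Q_k)\leq B/4$. The left inequality then gives $AB\geq\sqrt{2m}/(3\sinh4\eta)$. By Theorem~\ref{thm:main}, the rule $h=b_{\epsilon+\eta}$ has $AB=\sqrt{8m}/\eta$. It is therefore optimal up to an absolute constant.

\subsection{The Exact Wasserstein Order}

Fix $d\geq1$, $\alpha\in(1,\infty)$, $\epsilon>0$ and $p\in[1,\infty)$, and put
\[
q=\frac p{\alpha-1}.
\]
Let $\Sigma(m)$ be the supremum of $\sigma^*(\epsilon)$ over all instances in $\Real^d$ with $m$ pairs and $\max_kW_p(P_k,Q_k)\leq1$. By scaling, $\Sigma(m)$ is the best constant in the calibration $\sigma^*(\epsilon)\leq\Sigma(m)\max_kW_p(P_k,Q_k)$. We write $\asymp$ for equality up to positive factors that depend only on $d$, $\alpha$, $\epsilon$ and $p$.

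\begin{theorem}\label{thm:order}
If $q<2$, then $\Sigma(m)=\infty$ for every $m\geq1$. Otherwise,
\[
\Sigma(m)\asymp
\begin{cases}
m^{(d+2-q)/(dq)}, & 2\leq q<d+2,\\
\big(\log(m+1)\big)^{1/q}, & q=d+2,\\
1, & q>d+2.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}. At the critical order $p=2(\alpha-1)$, the rate is $\sqrt m$ in every dimension. For $\alpha\geq2$, Corollary~\ref{cor:closed} therefore has the optimal dependence on $m$. The same holds for the upper bound in Theorem~\ref{thm:main}, even for scalar data.

The second threshold, $q=d+2$, also marks the limit of additive noise.

\begin{theorem}\label{thm:add}
If $q<d+2$, then for every $\sigma<\infty$ there is one finitely supported pair $(P,Q)$ with $W_p(P,Q)\leq1$ for which no additive noise with $\E|N|^2\leq\sigma^2$ attains $(\alpha,\epsilon)$-RPP. If $q>d+2$, one additive noise of finite power attains $(\alpha,\epsilon)$-RPP for all pairs with $W_p\leq1$.
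\end{theorem}

The proof is in Appendix~\ref{app:add}. The second statement uses polynomially decaying noise, as in \cite{NRS,RPP}, and shows that the threshold in the first is sharp. For $2\leq q<d+2$, the pairs in the first statement have $\sigma^*(\epsilon)\leq\Sigma(1)<\infty$. The ratio between the best additive error and the minimum error is thus unbounded.

\begin{remark}[Equal orders]
Setting $p=\alpha$ answers the question behind \cite{DYZ} for the ordinary ground distance. The distance $W_\alpha$ bounds the error of R\'{e}nyi order $\alpha$ if and only if $\alpha\leq2$. With scalar additive noise, it does so for $\alpha<3/2$ and fails for $\alpha>3/2$.
\end{remark}

\subsection{Example}

Let $P=(1-\lambda)\delta_0+\lambda\delta_1$ and $Q=\delta_0$ be protected in both directions at $\alpha=2$. Put $\ell=\log(1+(e^\epsilon-1)/\lambda)$. Theorems~1 and~2 of \cite{DYZ} give noise power $8/\ell^2$ for Laplace noise and $1/\ell$ for Gaussian noise. Both decay only logarithmically as $\lambda\to0$. Since $W_2(P,Q)^2=\lambda$, Corollary~\ref{cor:closed} gives mean squared error at most $4\lambda/\epsilon^2$. For $\epsilon=1$ and $\lambda=10^{-3}$, the three values are about $0.144$, $0.134$ and $0.004$.

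\section{Conclusion}\label{sec:con}

We showed that one transport condition, with a hyperbolic ground cost, bounds the minimum error of R\'{e}nyi pufferfish privacy from both sides on every finite list of pairs. We also identified $2(\alpha-1)$ as the critical Wasserstein order for general mechanisms, and $(d+2)(\alpha-1)$ as the critical order for additive noise. We close with two extensions and some open questions.

\subsubsection{Orders Below One}
Theorem~\ref{thm:main} covers $\alpha\in[\frac12,1)$ directly. For $\alpha\in(0,\frac12)$, probability measures satisfy $D_\alpha(P\|Q)=\frac\alpha{1-\alpha}D_{1-\alpha}(Q\|P)$. Hence $(\alpha,\epsilon)$-RPP is $(1-\alpha,\frac{1-\alpha}\alpha\epsilon)$-RPP for the reversed pairs. The characterization thus extends to the whole range $\alpha\in(0,1)$ raised in \cite{DYZ}.

\subsubsection{Other Losses}
For $\beta\in[1,2]$, a finite alphabet in $\Real^d$ embeds in a Euclidean space with squared distances $|x-x'|^\beta$ \cite{Schoenberg}. Our finite-alphabet mechanism outputs letters of the alphabet, so Corollary~\ref{cor:closed} can be applied after this embedding. For $2\leq\alpha<\infty$, it gives $(\alpha,\epsilon)$-RPP with
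\[
\max_x\E\big[|Y-x|^\beta\mid X=x\big]\leq\frac{2m}{\epsilon^2}\max_kW_{\beta(\alpha-1)}(P_k,Q_k)^\beta.
\]
The Wasserstein order here equals $\alpha$ exactly when $\beta$ is the H\"{o}lder conjugate $\alpha/(\alpha-1)$.

\subsubsection{Open Questions}
Theorem~\ref{thm:ach} controls the second moment of the error, but it does not make the release unbiased. Whether unbiasedness is possible at a comparable error is open. For finite $\alpha$, we have not determined the best dependence on $\eta$ for a pairwise rule. Finally, our converse concerns the worst input, and error averaged over a prior calls for a separate analysis.

\appendices

\section{Proof of Theorem~\ref{thm:ach} for General Priors}\label{app:limit}

\begin{IEEEproof}
Let $\mu$ be the average of the $2m$ marginals of the plans, so that $R_k,Q_k\ll\mu$. Let $g_n:\Real^d\to\Real^d$ be Borel maps with finite range such that $g_n(x)\to x$ for every $x$. Apply the finite case to the images of the plans under $(g_n,g_n)$. This gives kernels $K_n$ on the range of $g_n$.

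Let $X\sim\mu$ and $Y_n\sim K_n(g_n(X),\cdot)$. Since $\E|Y_n-g_n(X)|^2\leq2mb^2$ and $g_n(X)\to X$, the laws of $(X,Y_n)$ are tight. Along a subsequence they converge weakly to a law $\mu(\dif x)K(x,\dif y)$, for some kernel $K$. The laws of $(g_n(X),Y_n)$ have the same limit.

Fix a bounded continuous $\varphi\geq0$. Put $f_n(x)=\int\varphi(y)K_n(g_n(x),\dif y)$ and $f(x)=\int\varphi(y)K(x,\dif y)$. Then $\int af_n\dif\mu\to\int af\dif\mu$ for all bounded continuous $a$. The $f_n$ are uniformly bounded, so this extends to all $a\in L^1(\mu)$ by density. The finite case gives
\[
\int\frac{f_n(x)}{w_b(g_n(x),g_n(x'))}\dif\gamma_k(x,x')\leq\int f_n\dif Q_k.
\]
By dominated convergence, the left side differs from $\int f_n\dif R_k$ by $o(1)$. Passing to the limit gives $\int f\dif R_k\leq\int f\dif Q_k$. As $\varphi$ is arbitrary, \eqref{eq:dom} holds.

For bounded continuous $a\geq0$, lower semicontinuity under weak convergence gives
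\begin{multline*}
\iint a(x)|y-x|^2K(x,\dif y)\,\mu(\dif x)\\
\leq\liminf_n\E\big[a(g_n(X))|Y_n-g_n(X)|^2\big]\leq2mb^2\int a\dif\mu.
\end{multline*}
So the error bound holds for $\mu$-almost every $x$. On the exceptional set, put $K(x,\cdot)=\delta_x$. This does not affect \eqref{eq:dom}.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\begin{IEEEproof}
Let $P$ be the law on $\Z^n$ with $P(x)\propto\exp(-4\theta\sum_j|x_j|)$. Let $P_j^t$ be its translate by $t$ in coordinate $j$. The instance consists of $(P_j^1,P_j^{1/2})$ and $(P_j^{1/2},P)$ for $j=1,\dots,n$. In each pair, the two laws have disjoint supports and differ by a translation of length $1/2$. Moving each support by $1/4$ toward the other makes them equal.

Suppose that $K$ protects all pairs at budget $\theta$. Then $P_j^1K\leq e^{2\theta}PK$. Let $X\sim P$, $Y\sim K(X,\cdot)$ and $\xi_j=\Pr(X_j\geq1\mid Y)$. The density $\dif P_j^1/\dif P$ equals $e^{4\theta}$ on $\{x_j\geq1\}$ and $e^{-4\theta}$ elsewhere. By Jensen's inequality,
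\[
e^{2\theta}\geq\E\Big[\frac{\dif P_j^1}{\dif P}(X)\,\Big|\,Y\Big]\geq e^{4\theta(2\xi_j-1)}.
\]
Thus $\Pr(X_j\leq0\mid Y)\geq1/4$ almost surely. Writing $t^+=\max\{t,0\}$, we get $\E(Y_j-X_j)^2\geq\frac14\E(Y_j^+)^2$. Consequently,
\[
\|X_j^+\|_2\leq\|Y_j^+\|_2+\|Y_j-X_j\|_2\leq3\|Y_j-X_j\|_2.
\]
The symmetric variable $X_j$ has variance $1/(2\sinh^22\theta)$, so $\|X_j^+\|_2=1/(2\sinh2\theta)$. Summing over $j$ gives $\err(K)^2\geq n/(36\sinh^22\theta)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\begin{IEEEproof}
List $\Z^d\setminus\{0\}$ as $v_1,v_2,\dots$ in order of nondecreasing norm, so that $|v_j|\asymp j^{1/d}$. Put
\[
S_m=\sum_{j=1}^m|v_j|^{2-q}.
\]
For $q\geq2$, the three stated rates are equivalent to $\Sigma(m)\asymp S_m^{1/q}$.

\emph{Lower bound.}
By H\"{o}lder's inequality, $D_\alpha(PK\|QK)\leq\epsilon$ implies
\begin{equation}\label{eq:holder}
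QK(B)\geq e^{-\epsilon}\,PK(B)^{\alpha/(\alpha-1)}
\end{equation}
for every set $B$. Apply this to two point masses at distance $1$, with $B$ the ball of radius $1/2$ about the first. By Chebyshev's inequality, an error $\sigma<1/2$ must satisfy $4\sigma^2\geq e^{-\epsilon}(1-4\sigma^2)^{\alpha/(\alpha-1)}$. Hence $\Sigma(m)\geq\Sigma(1)>0$.

Suppose that $\Sigma(m)<\infty$, and take any $\sigma>\max\{1,\Sigma(m)\}$. Define
\begin{equation}\label{eq:gadget}
x_j=5\sigma v_j,\quad\lambda_j=|x_j|^{-p},\quad\kappa=e^{-\epsilon}(3/4)^{\alpha/(\alpha-1)}.
\end{equation}
Let $B_j$ be the closed ball of radius $2\sigma$ about $x_j$. These balls are disjoint, and $|y|\geq|x_j|/2$ on $B_j$. For a set $I$ of $m$ indices, consider the pairs
\[
P_j=(1-\lambda_j)\delta_a+\lambda_j\delta_{x_j},\quad
Q_j=(1-\lambda_j)\delta_a+\lambda_j\delta_0,
\]
for $j\in I$. By Chebyshev's inequality, we can place $a$ so far away that $K(a,B_j)\leq\frac\kappa2\lambda_j|x_j|^{-q}$ for all $j\in I$ and every $K$ with $\err(K)\leq\sigma$.

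Each pair has $W_p\leq1$, so some such $K$ protects all of them. Chebyshev's inequality gives $P_jK(B_j)\geq3\lambda_j/4$, and \eqref{eq:holder} then gives $Q_jK(B_j)\geq\kappa\lambda_j|x_j|^{-q}$. Therefore $K(0,B_j)\geq\frac\kappa2|x_j|^{-q}$. The error at input $0$ now yields
\[
\sigma^2\geq\frac\kappa8\sum_{j\in I}|x_j|^{2-q}.
\]
If $q<2$, this fails when the indices in $I$ are large, so $\Sigma(m)=\infty$. If $q\geq2$, the choice $I=\{1,\dots,m\}$ gives $\sigma^q\geq\frac\kappa85^{2-q}S_m$. Let $\sigma$ decrease to $\max\{1,\Sigma(m)\}$. Since $\Sigma(m)\geq\Sigma(1)>0$, the lower bound follows.

\emph{Upper bound.}
Let $q\geq2$, and consider an instance with $W_p$-optimal couplings $\pi_k$ and $W_p(P_k,Q_k)\leq1$. Define $\Delta$ by $(1+1/\Delta)^q=e^{\epsilon/2}$, and put
\begin{equation}\label{eq:u}
u(x,x')=\Big(1+\frac{|x-x'|}\Delta\Big)^q,\quad
\tilde R_k(A)=\int\frac{\mathbf 1_A(x)}{u(x,x')}\dif\pi_k.
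\end{equation}
As in \eqref{eq:jensen}, and then by Minkowski's inequality in $L^p(\pi_k)$,
\begin{equation}\label{eq:half}
D_\alpha(P_k\|\tilde R_k)\leq\log\|u\|_{L^{\alpha-1}(\pi_k)}\leq\epsilon/2.
\end{equation}
It therefore suffices to construct $K$ with $\tilde R_kK\leq e^{\epsilon/2}Q_kK$ and $\err(K)=O(S_m^{1/q})$.

For a mesh $s>0$ chosen below, let $[x]=\lfloor x/s\rfloor\in\Z^d$ be the cell of $x$. Call cells $v,v'$ \emph{near} if $|v-v'|<2\sqrt d$. If $v=[x]$ and $v'=[x']$ are not near, then $|x-x'|\geq s|v-v'|/2$, so
\begin{equation}\label{eq:far}
1/u(x,x')\leq(2\Delta/s)^q\,|v-v'|^{-q}.
\end{equation}
Let $T_k(v',v)$ be the probability under $\pi_k$ that $[x]=v$ given $[x']=v'$. Set it to zero if the condition has probability zero.

Let $\Lambda$ be the kernel on $\Z^d$ that adds noise with mass function proportional to $\exp(-\epsilon|z|/(8\sqrt d))$. Then $\Lambda(v,\cdot)\leq e^{\epsilon/4}\Lambda(v',\cdot)$ for near cells. Let $\lambda>0$ be the probability that this noise is zero, and $V<\infty$ its second moment. Put $\zeta=e^{\epsilon/2}-e^{\epsilon/4}$. Define $J(v',v')=0$ and, for $v\neq v'$,
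\[
J(v',v)=\frac{(2\Delta/s)^q}{\lambda\zeta}\,|v-v'|^{-q}\max_kT_k(v',v).
\]
For fixed $v'$, the numbers $\max_kT_k(v',v)$ lie in $[0,1]$ and sum to at most $m$. Since $2-q\leq0$, it follows that
\[
\sum_vJ(v',v)\leq\sum_vJ(v',v)|v-v'|^2\leq\frac{(2\Delta/s)^q}{\lambda\zeta}S_m.
\]
Choose $s$ so that the right side equals $1/4$. Then $s\asymp S_m^{1/q}$.

On input $x$, the mechanism starts from cell $[x]$ and proceeds in rounds. In each round it applies $\Lambda$ and arrives at some cell $v'$. With probability $J(v',v)$ it then jumps to $v$ and starts a new round. With the remaining probability it stops and outputs $sv'$.

Round $i=0,1,\dots$ is reached with probability at most $4^{-i}$. Given that it is reached, its displacement has $L^2$ norm at most $\sqrt V+1/2$. Minkowski's inequality gives $\err(K)\leq s(\sqrt d+2\sqrt V+1)$.

Let $H(v,\cdot)$ be the output law from cell $v$. The first move is $\Lambda$, so $H(v,\cdot)\leq e^{\epsilon/4}H(v',\cdot)$ for near cells. Keeping only the runs in which the first noise is zero and a jump follows, we also get
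\[
H(v',\cdot)\geq\lambda\sum_vJ(v',v)H(v,\cdot).
\]
Now condition on $[x']=v'$ in $\tilde R_kK=\int H([x],\cdot)\,u(x,x')^{-1}\dif\pi_k$. Near cells contribute at most $e^{\epsilon/4}H(v',\cdot)$, because $u\geq1$. By \eqref{eq:far}, the other cells contribute at most
\[
\lambda\zeta\sum_vJ(v',v)H(v,\cdot)\leq\zeta H(v',\cdot).
\]
Averaging over $v'$ gives $\tilde R_kK\leq e^{\epsilon/2}Q_kK$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

\begin{IEEEproof}
Let $q<d+2$. We may assume $\sigma\geq1$. Take $x_j$, $\lambda_j$ and $\kappa$ from \eqref{eq:gadget}, with the same balls $B_j$. For an integer $n$ and points $a_0,\dots,a_n$, put
\begin{align*}
P&=\frac1n\sum_{j=1}^n\big((1-\lambda_j)\delta_{a_0}+\lambda_j\delta_{a_j+x_j}\big),\\
Q&=\frac1n\sum_{j=1}^n\big((1-\lambda_j)\delta_{a_0}+\lambda_j\delta_{a_j}\big).
\end{align*}
Then $W_p(P,Q)\leq1$. Let $K$ add a noise $N$ with $\E|N|^2\leq\sigma^2$. Write $N_j=\Pr(N\in B_j)$ and $\xi=\frac\kappa2|x_n|^{-q}$. By Chebyshev's inequality, the points $a_j$ can be placed so far apart, independently of the law of $N$, that the sets $a_j+B_j$ are disjoint and
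\[
PK(a_j+B_j)\geq\frac{3\lambda_j}{4n},\quad
QK(a_j+B_j)\leq\frac{\lambda_j}n(N_j+\xi).
\]
Suppose that $K$ attains $(\alpha,\epsilon)$-RPP. Data processing and $\lambda_j=(|x_j|^q)^{1-\alpha}$ give
\[
e^{(\alpha-1)\epsilon}\geq\Big(\frac34\Big)^\alpha\frac1n\sum_{j=1}^n\big(|x_j|^q(N_j+\xi)\big)^{1-\alpha}.
\]
By convexity of $t\mapsto t^{1-\alpha}$, the average of $|x_j|^q(N_j+\xi)$ is at least $\kappa$. On the other hand, $\sum_j|x_j|^2N_j\leq4\sigma^2$. Hence
\[
\frac{\kappa n}2\leq\sum_{j=1}^n|x_j|^qN_j\leq4\sigma^2\max_{j\leq n}|x_j|^{q-2}.
\]
For fixed $\sigma$, the right side is $O(n^{\max\{q-2,0\}/d})=o(n)$. A sufficiently large $n$ therefore rules out every such noise.

Now let $q>d+2$. The density $f(z)\propto(1+|z|/\Delta)^{-q}$ has a finite second moment. By the triangle inequality, $f(y-x)\leq u(x,x')f(y-x')$, with $u$ as in \eqref{eq:u}. Adding this noise gives $\tilde R_kK\leq Q_kK$ for every pair with $W_p\leq1$. Privacy then follows from \eqref{eq:half} and data processing.
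\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006, pp.~265--284.

\bibitem{Kifer} D.~Kifer and A.~Machanavajjhala, ``Pufferfish: A framework for mathematical privacy definitions,'' \emph{ACM Trans. Database Syst.}, vol.~39, no.~1, 2014.

\bibitem{Song} S.~Song, Y.~Wang, and K.~Chaudhuri, ``Pufferfish privacy mechanisms for correlated data,'' in \emph{Proc. ACM SIGMOD}, 2017, pp.~1291--1306.

\bibitem{Ding22} N.~Ding, ``Kantorovich mechanism for pufferfish privacy,'' in \emph{Proc. AISTATS}, 2022, pp.~5084--5103.

\bibitem{RPP} C.~Pierquin, A.~Bellet, M.~Tommasi, and M.~Boussard, ``R\'{e}nyi pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas,'' in \emph{Proc. ICML}, 2024.

\bibitem{Mironov} I.~Mironov, ``R\'{e}nyi differential privacy,'' in \emph{Proc. IEEE CSF}, 2017, pp.~263--275.

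\bibitem{DYZ} N.~Ding, W.~Yang, and Z.~Zhang, ``$\alpha$-Wasserstein mechanism for R\'{e}nyi pufferfish privacy,'' arXiv:2605.05723, 2026.

\bibitem{YangA} W.~Yang, N.~Ding, Z.~Zhang \emph{et al.}, ``Noise reduction for pufferfish privacy: A practical noise calibration method,'' arXiv:2601.06385, 2026.

\bibitem{YangB} W.~Yang, N.~Ding, Z.~Zhang \emph{et al.}, ``R\'{e}nyi pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model,'' arXiv:2604.23649, 2026.

\bibitem{Feldman} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' in \emph{Proc. IEEE FOCS}, 2018, pp.~521--532.

\bibitem{AC} J.~M. Altschuler and S.~Chewi, ``Faster high-accuracy log-concave sampling via algorithmic warm starts,'' in \emph{Proc. IEEE FOCS}, 2023.

\bibitem{Birrell} J.~Birrell, Y.~Pantazis, P.~Dupuis, M.~A. Katsoulakis, and L.~Rey-Bellet, ``Function-space regularized R\'{e}nyi divergences,'' arXiv:2210.04974, 2022.

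\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'{e}, ``Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures,'' \emph{Invent. Math.}, vol.~211, pp.~969--1117, 2018.

\bibitem{Calmon} F.~du~Pin~Calmon and N.~Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conf.}, 2012.

\bibitem{KM} Y.~Kawamoto and T.~Murakami, ``Local distribution obfuscation via probability coupling,'' arXiv:1907.05991, 2019.

\bibitem{Ball} K.~Ball, ``Markov chains, Riesz transforms and Lipschitz maps,'' \emph{Geom. Funct. Anal.}, vol.~2, no.~2, pp.~137--172, 1992.

\bibitem{vEH} T.~van Erven and P.~Harremo\"{e}s, ``R\'{e}nyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820, 2014.

\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith, ``Smooth sensitivity and sampling in private data analysis,'' in \emph{Proc. ACM STOC}, 2007, pp.~75--84.

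\bibitem{Schoenberg} I.~J. Schoenberg, ``Metric spaces and positive definite functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~44, no.~3, pp.~522--536, 1938.

\end{thebibliography}

\end{document}
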